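# EFFICIENT ESTIMATION WHEN THE VARIANCE IS A ROUGH FUNCTION OF THE MEAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a linear location-scale regression whose scale is an unknown function of the mean, the scale carries information about the ratios of the slopes. We determine this information when the log scale function is rough: its mean square increments over a distance $u$ behave like $A(t)u^{2s}$, with $1/4<s<1$. The classical semiparametric information is then infinite. Suppose that $A$ is smooth and positive, that the design has a smooth compactly supported density, and that the errors have eight moments and finite Fisher information. We give a closed formula for the local asymptotic minimax variance, which is of order $N^{-3/(2s+1)}$. We construct an asymptotically normal estimator that attains it and has consistent standard errors. The estimator needs no knowledge of $s$, the scale function, the design density or the error density, which may be asymmetric. A version that is efficient for normal errors keeps its rate and its valid standard errors when the variance model is wrong by an arbitrary smooth positive factor. Thus the sensitivity to misspecification conjectured by Carroll, Ruppert & Stefanski, which is real for smooth scale functions, does not extend to this setting.

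**Key Words and Phrases:** Heteroscedasticity, adaptation, information bound, single-index model, fractional Brownian motion, misspecification.

## INTRODUCTION

We observe $N$ independent copies of $(y,x)$, where $x=(x_0,w)\in\mathbb R\times\mathbb R^q$ and

$$y=b_0+bt+\exp\{\lambda(t)\}\,e,\qquad t=x_0+\gamma^Tw.\tag{1.1}$$

The error $e$ is independent of $x$, with mean zero and variance one. The constant $b$ is nonzero and the function $\lambda$ is unknown. So the mean is linear and the variance is an unknown function of it. We estimate $\gamma$, the vector of ratios of the slopes, which is the part of the regression parameter on which the variance depends.

Carroll (1982) and Robinson (1987) showed that nonparametric weights cost generalized least squares nothing to first order. Robinson required no smoothness of the variance function. Chiou & Müller (1999) obtained the analogous result for quasi-likelihood when the variance is a smooth function of the mean. All of these methods use the variance only for weighting.

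Carroll, Ruppert & Stefanski (c. 1986, Section 6), hereafter CRS, observed that (1.1) offers more. Let $p(t)$ be the density of $t$, let $\Sigma(t)=\mathrm{Cov}(w\mid t)$, and let $I$ be the Fisher information of the error law for log scale. Their informal calculation, made for symmetric errors, shows that the variance contributes the extra information

$$N\int\Sigma(t)\,I\,p(t)\,\lambda'(t)^2\,dt\tag{1.2}$$

about $\gamma$. They doubted that it was worth extracting. The gain seemed modest, it would be sensitive to nonnormality, and they conjectured that efficient estimators would be disturbed by small errors in the variance model.

Formula (1.2) requires a square integrable derivative. We ask what replaces it when $\lambda$ is rough, with $\{\lambda(t+u)-\lambda(t)\}^2\approx A(t)u^{2s}$ on local average and $1/4<s<1$. The answer is $N^{3/(2s+1)}J$, where

$$J=\kappa(s)\int\Sigma(t)\,\{I\,p(t)A(t)\}^{3/(2s+1)}dt,\qquad \kappa(s)=\frac{\{\Gamma(2s+1)\sin\pi s\}^{3/(2s+1)}}{(2s+1)\sin\{\pi(2-2s)/(2s+1)\}}.\tag{1.3}$$

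Since $\kappa(s)\to1$ as $s\to1$, this continues (1.2). Our conditions include a $C^3$ compactly supported design density and errors with eight moments and finite Fisher information. Under them we prove three things.

1. If $A$ is positive and $C^1$, no estimator has local minimax variance below $N^{-3/(2s+1)}J^{-1}$, even if everything except $\gamma$ and $\lambda$ is known.
2. One estimator attains this bound without knowing $s$, $A$, the design density or the error density. It is asymptotically normal and has consistent standard errors.
3. A version that is efficient for normal errors keeps its rate, its centering and its standard errors when the variance is misspecified by a fixed smooth factor of any size.

Efficiency theory for index models assumes a differentiable link and works at the rate $N^{-1/2}$. See Ichimura (1993), Carroll, Fan, Gijbels & Wand (1997) and, for variance functions, Lian, Liang & Carroll (2015). Known rough signals are treated by Ibragimov & Has'minskii (1981).

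The closest work we know of concerns time delay. Knapp & Carter (1976) derived the optimal frequency weighting for the delay between two noisy copies of a Gaussian signal, and our weighting is its analogue. Koike (2016) proved local asymptotic normality at the rate $N^{-3/4}$ for the lag between two noisy Brownian motions, which corresponds to $s=1/2$. Those models are Gaussian and parametric. Here $\lambda$ is a fixed unknown function and the errors need not be normal. Our lower bound uses Gaussian integration by parts in place of an explicit likelihood.

Section 2 defines the basic estimators and gives their limit law. Section 3 contains the information bound, Section 4 the adaptive estimator, and Section 5 the results on misspecification. Proofs are collected in the Appendix.

## SECTION 2 : Estimators and Main Results

To cover misspecification at the same time, we enlarge (1.1) to

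$$y=b_0+bt+\exp\{\lambda(t)+\rho(x)\}\,e.\tag{2.1}$$

Let $B\ge2$ be an integer. The conditions are as follows.

**(A.1)** The density of $x$ vanishes outside the ball of radius $B$ and has $C^3$ norm at most $B$. The numbers $|b_0|,|b|,|b|^{-1},|\gamma|$ are at most $B$, and $|t|\le t_*\le B$.

**(A.2)** $e$ is independent of $x$, with $Ee=0$, $Ee^2=1$ and $Ee^8\le B$.

**(A.3)** $1/4+1/B\le s\le1-1/B$. On $\mathcal T=[-t_*-2,t_*+2]$, the function $A$ is continuous with $1/B\le A\le B$, and $|\lambda|\le B$. For $0<u\le1$ and $[t_1,t_2+u]\subset\mathcal T$,

$$|\lambda(t_1+u)-\lambda(t_1)|\le Bu^{1/B},\qquad\Big|u^{-2s}\!\int_{t_1}^{t_2}\{\lambda(t+u)-\lambda(t)\}^2dt-\int_{t_1}^{t_2}A\,dt\Big|\le Bu^{1/B}.$$

**(A.4)** $\rho$ has $C^3$ norm at most $B$.

Let $\mathcal C_B^+$ be the class of models satisfying (A.1)–(A.4), and let $\mathcal C_B$ be the subclass with $\rho=0$. No estimator below depends on $B$. Condition (A.3) is a sharp form of the self-similarity used by Giné & Nickl (2010). Proposition 8 shows that it holds for almost every path of a process of fractional Brownian type. Write

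$$h_N=N^{-1/(2s+1)},\qquad r_N=h_N^{3/2},\qquad\alpha^2(t)=\Gamma(2s+1)\sin(\pi s)A(t),\qquad a(t,\xi)=\alpha^2(t)|\xi|^{-2s-1}.$$

The function $a$ is the local spectral density of $\lambda$.

A *kernel* is a real even function $K$ whose Fourier transform $\hat K(\xi)=\int K(v)e^{-i\xi v}dv$ is nonnegative and belongs to $C_c^\infty(\mathbb R\setminus\{0\})$. Fix one nonzero kernel $K_\circ$. A *transformation* is a function

$$\chi(t,y)=\phi_2(t)y^2+\phi_1(t)y+\phi_0(t)+\chi^{c}(t,y),\qquad\phi_j\in C^\infty(\mathbb R),\quad\chi^c\in C_c^\infty(\mathbb R^2).$$

A *criterion* $D$ is a finite list of pairs $(\chi_l,K_l)$ whose first member is $(\chi_0,K_0)=(y^2,\epsilon K_\circ)$ for some $\epsilon>0$. It is *quadratic* if every $\chi_l^c$ vanishes. Let $D_\circ$ consist of the single pair $(y^2,K_\circ)$.

For any function $P$, put $P_h=h^{-1}P(\cdot/h)$. With $t_i(c)=x_{0i}+c^Tw_i$, define

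$$Q(c,h)=\frac1{N(N-1)}\sum_{i\ne j}\sum_l\chi_l\{t_i(c),y_i\}\,\chi_l\{t_j(c),y_j\}\,(K_l)_h\{t_i(c)-t_j(c)\}.\tag{2.2}$$

This measures how much the transformed responses oscillate at frequencies of order $1/h$ along the index $t(c)$. The estimator is computed in three steps.

1. Let $\tilde\gamma$ be the vector of ratios of the ordinary least squares slopes.
2. Let $\tilde\gamma_1$ maximize (2.2), with criterion $D_\circ$ and bandwidth $N^{-1/3}$, over $|c-\tilde\gamma|\le N^{-1/3}/\log N$.
3. Let $\hat\gamma(D,h)$ maximize (2.2), with criterion $D$ and bandwidth $h$, over $|c-\tilde\gamma_1|\le h/\log N$.

Some notation is needed for the limit law. Let $Z_l=\chi_l(t,y)$, and let $d_l$ be the derivative of $E(Z_l\mid x)$ with respect to the value $\lambda(t)$. Let $E_t$ denote expectation over two independent draws $(w,y)$ and $(w^*,y^*)$ from the conditional law given $t$. A star marks quantities computed from the second draw. Put

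$$\bar w_l=E_t\{(w-w^*)d_l^*\mid w\},\qquad v^{\otimes2}=vv^T,\qquad\mathcal J[F]=\frac1{2\pi}\iint\xi^2F(t,\xi)\,d\xi\,dt.$$

Define

$$H=\mathcal J\Big[a\,p^2E_t\Big\{(w-w^*)^{\otimes2}\sum_l\hat K_ld_ld_l^*\Big\}\Big],\tag{2.3}$$

$$\Omega=\mathcal J\Big[4a\,p^3E_t\Big(\sum_l\hat K_lZ_l\bar w_l\Big)^{\otimes2}+2p^2E_t\Big\{(w-w^*)^{\otimes2}\Big(\sum_l\hat K_lZ_lZ_l^*\Big)^2\Big\}\Big],\tag{2.4}$$

$$U=\frac1{N(N-1)}\sum_{i\ne j}\sum_lZ_{li}Z_{lj}(w_i-w_j)(K_l')_h(t_i-t_j).\tag{2.5}$$

In the next two results $D$ is fixed and $h$ is nonrandom. The conclusions hold uniformly over $\mathcal C_B$, and uniformly over $\mathcal C_B^+$ if $D$ is quadratic.

**LEMMA 1 :** The eigenvalues of $H$ and $\Omega$ are bounded away from $0$ and $\infty$. Suppose that $h_N/2\le h\le2N^{-1/3}$ and $c_0-\gamma=o_p(h/\log N)$. Then the maximizer $\hat c$ of (2.2) over $|c-c_0|\le h/\log N$ satisfies

$$\hat c-\gamma=h\{H+o_p(1)\}^{-1}\{h^{-2s}(U-EU)+O_p(h)\},$$

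and $h^{-2s}(U-EU)=O_p\{(Nh^{2s})^{-1/2}\}$. □

**THEOREM 1 :** Let $V(D)=H^{-1}\Omega H^{-1}$. If $h/h_N\to1$, then

$$V(D)^{-1/2}\,r_N^{-1}\{\hat\gamma(D,h)-\gamma\}\Rightarrow\mathrm{Normal}(0,\mathrm{Id}).\qquad□$$

The two terms in (2.4) come from the linear and the degenerate parts of the $U$-statistic. At the bandwidth $h_N$ neither is negligible.

## SECTION 3 : The Information Bound

In this section $\rho=0$, and we add the following condition.

**(B.1)** The error has an absolutely continuous density $\omega$ with $\int(1+e^2)\,\omega'(e)^2/\omega(e)\,de<\infty$.

The score for log scale is $S(e)=-1-e\omega'(e)/\omega(e)$, and $I=ES^2$. Define the local signal-to-noise ratio $R(t,\xi)=I\,p(t)\,a(t,\xi)$. The formula $\int_0^\infty z^{j-1}(1+z^k)^{-1}dz=\pi/\{k\sin(\pi j/k)\}$, valid for $0<j<k$, shows that (1.3) is the same as

$$J=\mathcal J\Big[\Sigma\,\frac{R^2}{1+R}\Big].\tag{3.1}$$

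If $\lambda$ were known, a frequency would contribute $\xi^2R$. The factor $R/(1+R)$ is the fraction that survives when $\lambda$ must be learned from the same data. The integral converges exactly when $1/4<s<1$.

Let $X$ be the centered stationary Gaussian process with covariance $(2\pi)^{-1}\int_{|\xi|\ge1}e^{i\xi u}|\xi|^{-2s-1}d\xi$. Up to a constant factor, it differs from a fractional Brownian motion of index $s$ by a smooth process.

**THEOREM 2 :** Fix $b_0$, $b$, the design density and $\omega$. Suppose that (A.1) holds for all $\gamma$ near $\gamma_0$, and assume (B.1). Let $1/4<s<1$, and let $A>0$ and $\lambda_0$ be $C^1$ on $\mathcal T$. Let $\mathcal V$ be any Borel set of continuous functions with $\Pr(\lambda_0+\alpha X\in\mathcal V)>0$. Then for every sequence of estimators $T_N$ and every $\nu\in\mathbb R^q$,

$$\lim_{M\to\infty}\liminf_{N\to\infty}\ \sup_{\lambda\in\mathcal V}\ \sup_{|\gamma-\gamma_0|\le Mr_N}E\min\big[M^2,\ r_N^{-2}\{\nu^T(T_N-\gamma)\}^2\big]\ \ge\ \nu^TJ^{-1}\nu,\tag{3.2}$$

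where $J$ is evaluated at $\gamma_0$. □

Because $\mathcal V$ is an arbitrary set of positive probability, the bound is not due to a few exceptional scale functions.

## SECTION 4 : Adaptation

We now choose the bandwidth and the criterion from the data. Fix a dense sequence of criteria $D_1,D_2,\dots$. Dense means that every criterion is a limit of members with the same number of terms, where the $\phi_j$ converge uniformly on compact sets, the $\chi^c_l$ converge uniformly, and the $\hat K_l$ converge uniformly with supports in a fixed compact subset of $\mathbb R\setminus\{0\}$. Such a sequence exists by separability.

Given an integer $L\ge2$, set aside $L^2+1$ blocks of $n=\lfloor N^{1/2}\rfloor$ observations each.

1. On the first block, using $D_\circ$, compute
$$\hat s=\tfrac12\log_2\{Q(\tilde\gamma,2n^{-1/3})/Q(\tilde\gamma,n^{-1/3})\}.$$
Truncate it to $[1/4,1]$, and set it to $1$ if it is undefined.
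2. For each $k\le L$, compute $\hat\gamma(D_k,n^{-1/(2\hat s+1)})$ on each of the other $L^2$ blocks. Let $\hat V_k$ be $n^{3/(2\hat s+1)}$ times the sample covariance matrix of these $L^2$ estimates.
3. Let $\hat k$ minimize $\mathrm{tr}\,\hat V_k$, and put $\hat V=\hat V_{\hat k}$. On the remaining observations compute $\hat\gamma=\hat\gamma(D_{\hat k},N^{-1/(2\hat s+1)})$.

Put $\hat r_N=N^{-3/(4\hat s+2)}$.

**THEOREM 3 :** There is a sequence $L=L_N\to\infty$, not depending on the model, such that the following hold for every $B$.

(i) Uniformly over $\mathcal C_B$, we have $\hat r_N/r_N\to1$ in probability, $\hat V=O_p(1)$, and

$$\hat V^{-1/2}\,\hat r_N^{-1}(\hat\gamma-\gamma)\Rightarrow\mathrm{Normal}(0,\mathrm{Id}).\tag{4.1}$$

(ii) Assume (B.1). Consider any sequence of models in $\mathcal C_B$ along which only $\lambda$ and $\gamma=\gamma_N$ vary, with $s$ and $A$ fixed and $\gamma_N\to\gamma_0$. Then $\hat V\to J^{-1}$ in probability, and

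$$r_N^{-1}(\hat\gamma-\gamma_N)\Rightarrow\mathrm{Normal}(0,J^{-1}).\qquad□$$

**COROLLARY 1 :** Assume (A.2) and the conditions of Theorem 2. Let $\mathcal V$ be the set of all $\lambda$ satisfying (A.3) with the given $s$ and $A$. If $B$ is large enough, then (3.2) holds for every sequence of estimators, and it holds with equality for $\hat\gamma$. Hence $\nu^TJ^{-1}\nu$ is the exact local asymptotic minimax variance over $\mathcal V$. □

There is therefore no loss for not knowing the design density or the error density, symmetric or not. Relative to any estimator with a nondegenerate limit at the rate $N^{-1/2}$, the gain in efficiency for $\gamma$ is unbounded.

The information grows faster than the sample size. Averaging efficient estimates from two halves of the data multiplies the variance by $2^{(2-2s)/(2s+1)}$. This is why the pilot blocks above must be a vanishing fraction of the sample. For normal errors and $s=1/2$, the information is

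$$\sqrt2\,N^{3/2}\int\Sigma\,(pA)^{3/2}\,dt.$$

The proof shows that any sufficiently slowly increasing $L_N$ works, but it gives no explicit rate. We make no claim for $s\le1/4$, or when the limit in (A.3) fails to exist.

## SECTION 5 : Misspecification of the Variance Model

For smooth scale functions, the conjecture of CRS is correct. Take normal errors and $\lambda\in C^4$. Perturb $(b_0,b,\gamma)$ by $O(N^{-1/2})$, with $\gamma$ moving to $\gamma_N$, and put

$$\rho_N(x)=\lambda\{t(\gamma)\}-\lambda\{t(\gamma_N)\}.$$

This misspecification has $C^3$ norm $O(N^{-1/2})$ on the design region, and it restores the original variances exactly. The resulting submodel is a normal linear model with known variances. An estimator whose centered limit law is unaffected by these perturbations is regular in that submodel. By Hájek's (1970) convolution theorem, it cannot improve on generalized least squares. So any estimator that extracts (1.2) is affected.

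When $\lambda$ is rough, no smooth $\rho$ can imitate a change in $\gamma$, and the conclusion is reversed. Let $\hat\gamma_Q$ be the estimator of Section 4 built from a sequence of quadratic criteria that is dense among the quadratic criteria.

**THEOREM 4 :** For a suitable $L_N\to\infty$, the estimator $\hat\gamma_Q$ satisfies Theorem 3(i) uniformly over the larger classes $\mathcal C_B^+$. If the errors are normal and $\rho=0$, it also satisfies Theorem 3(ii). □

Thus $\hat\gamma_Q$ is efficient at the normal model. It keeps the rate $r_N$ and gives asymptotically valid confidence sets for every error law in (A.2) and every factor $\exp\{\rho(x)\}$ in (A.4). The theorem says nothing about misspecifications that are themselves rough.

## Appendix

In the proofs of Lemma 1 and Theorem 1, constants depend only on $B$, $q$ and the criterion. The letter $\delta$ denotes a small positive exponent depending only on $B$, which may change from line to line. We write $p(t,w)$ for the joint density of $(t,w)$ and $\|\cdot\|$ for the norm of $L^2(\mathbb R)$.

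Call a real function $P$ *band-pass* if $\hat P\in C_c^\infty(\mathbb R\setminus\{0\})$. All its moments vanish, and its derivatives and the functions $v^jP(v)$ are again band-pass. There is an even band-pass $\bar P$ with $\bar P*P=P$.

A *profile* is a function $f(t)=\Phi\{t,\lambda(t)\}$, where $\Phi$ is Lipschitz with a bounded constant and vanishes for $|t|>t_*+1$. If $\Phi$ is differentiable, put $\dot f(t)=\partial_2\Phi\{t,\lambda(t)\}$.

**PROPOSITION 1 :** Let $f,\tilde f$ be profiles, let $P,\tilde P$ be band-pass, and let $0<h\le1$. Then, uniformly in $u$,

$$\|P_h*f\|\lesssim h^s,\qquad|\langle f,P_h*\tilde f(\cdot+u)\rangle|\lesssim h^{2s}.\tag{6.1}$$

Suppose also that $\Phi,\tilde\Phi$ have bounded $C^2$ norms, and that $\phi$ has bounded Hölder norm of exponent $1/B$. Then

$$h^{-2s}\!\int\phi\,(P_h*f)(\tilde P_h*\tilde f)\,dt=\frac1{2\pi}\iint\phi\,\dot f\,\dot{\tilde f}\,a\,\hat P\,\overline{\hat{\tilde P}}\,d\xi\,dt+O(h^\delta).\tag{6.2}$$

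*Proof :* Write $\Delta_uf=f(\cdot+u)-f$. By (A.3), $\|\Delta_uf\|\lesssim|u|^s$. Since $P_h*f=\int P(v)\Delta_{-hv}f\,dv$, the first bound in (6.1) follows. The second follows from $\langle f,P_h*g\rangle=\langle\bar P_h*f,P_h*g\rangle$.

For (6.2), the range $|v|>h^{-1/2}$ is negligible because $P$ decays rapidly. For small $u$,

$$\Delta_uf=\dot f\,\Delta_u\lambda+O\{|u|+(\Delta_u\lambda)^2\},$$

and the remainder has norm $O(|u|^{s+1/B})$. Approximation by step functions extends (A.3) from indicators of intervals to Hölder weights, with error $O(|u|^\delta)$. Next,

$$2\,\Delta_u\lambda\,\Delta_{u'}\lambda=(\Delta_u\lambda)^2+(\Delta_{u'}\lambda)^2-\{\lambda(\cdot+u)-\lambda(\cdot+u')\}^2.$$

Hence the left side of (6.2) equals

$$\int\phi\dot f\dot{\tilde f}A\,dt\iint P(v)\tilde P(v')\,\tfrac12\big(|v|^{2s}+|v'|^{2s}-|v-v'|^{2s}\big)\,dv\,dv'+O(h^\delta).$$

To finish, substitute the identity

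$$A(t)|v|^{2s}=\frac1{2\pi}\int|e^{i\xi v}-1|^2a(t,\xi)\,d\xi.\qquad□\tag{6.3}$$

Call $Z=Z(x,y)$ *admissible* if $|Z|\lesssim1+e^2$ and if $f_w(t)=E(Z\mid t,w)\,p(t,w)$ is a profile, uniformly in $w$. For $|\zeta|\le1$, any monomial in $w$ times $(\partial_t^j\chi)(t+h\zeta^Tw,y)$ is admissible, and its $\Phi$ has bounded $C^2$ norm. For the quadratic part of $\chi$ this is explicit. For $\chi^c$ it follows by differentiating under the expectation, because $y-b_0-bt$ is bounded on the support of $\chi^c$.

**PROPOSITION 2 :** Let $Z,\tilde Z$ be admissible, let $P$ be band-pass, and let $|\zeta|\le1$. Let $Y$ be the average over $i\ne j$ of $Z_i\tilde Z_jP_h\{t_i-t_j+h\zeta^T(w_i-w_j)\}$. Then

$$|EY|\lesssim h^{2s},\qquad\mathrm{Var}\,Y\lesssim h^{2s}/N+1/(N^2h).$$

*Proof :* The mean is an integral, over a bounded set of $(w,w^*)$, of inner products covered by (6.1). The conditional mean of a summand given observation $i$ is

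$$Z_i\int(P_h*\tilde f_{w^*})\{t_i+h\zeta^T(w_i-w^*)\}\,dw^*.$$

By (6.1) its second moment is $O(h^{2s})$, and the same holds given observation $j$. A summand has second moment $O(1/h)$. Apply Hoeffding's variance formula. □

**PROPOSITION 3 :** If $\rho=0$ or $D$ is quadratic, then $EU=O(h^{2s+1})$.

*Proof :* Consider one pair $(\chi,K)$ and one coordinate of $w$. Put $F_j(t)=\int w^jE(Z\mid t,w)p(t,w)\,dw$ for $j=0,1$. The contribution to $EU$ is

$$\iint\{F_1(t)F_0(t')-F_0(t)F_1(t')\}(K')_h(t-t')\,dt\,dt'.$$

In both cases $F_j=GM_j+\tilde M_j$, where $G$ is a profile and $M_j,\tilde M_j$ are $C^3$ with compact support. If $\rho=0$, take $G=E(Z\mid t)$. If $\chi$ is quadratic, take $G=\exp(2\lambda)$. In either case multiply $G$ by a smooth cutoff equal to one on $[-t_*,t_*]$.

Terms containing some $\tilde M_j$ are $O(h^3)$, since $\|(K')_h*\tilde M_j\|\lesssim h^3$. For the remaining term, expand

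$$M_1(t)M_0(t')-M_0(t)M_1(t')=(t-t')W_1(t')+(t-t')^2W_2(t')+O(|t-t'|^3),$$

where $W_1$ and $W_2$ are Lipschitz. That term therefore equals

$$\sum_{j=1}^2h^j\big\langle G,(v^jK')_h*(GW_j)\big\rangle+O(h^3).$$

By (6.1), and because $s<1$, this is $O(h^{2s+1})$. □

**Proof of LEMMA 1 :** The upper bounds on $H$ and $\Omega$ are clear. By (A.1), $p(t,w)\gtrsim1$ on some ball whose radius is bounded below.

In (2.3), each product $d_ld_l^*$ is nonnegative. Indeed, $d_l$ depends only on $t$ when $\rho=0$, and $d_l=2\phi_2(t)\exp(2\lambda+2\rho)$ when $\chi_l$ is quadratic. Since $d_0\gtrsim1$, we get $H\gtrsim\mathrm{Id}$.

In (2.4), the conditional mean of $(\sum_l\hat K_lZ_lZ_l^*)^2$ given $(t,w,w^*)$ is Lipschitz in $w^*$. At $w^*=w$ it equals

$$\sum_{l,l'}\hat K_l\hat K_{l'}\{E(Z_lZ_{l'}\mid x)\}^2\ \ge\ \hat K_0^2\{E(y^4\mid x)\}^2\ \gtrsim\ \hat K_0^2.$$

Integrating over $w^*$ near $w$ gives $\Omega\gtrsim\mathrm{Id}$.

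Now put $\mathcal Q(\zeta)=h^{-2s}Q(\gamma+h\zeta,h)$ and $\epsilon_h=(Nh^{2s})^{-1/2}$. Every partial derivative of $\mathcal Q$ is a finite sum of terms $h^{j-2s}Y$. Here $Y$ is as in Proposition 2, and $j$ counts the derivatives that fall on the transformations. Since $Nh^{2s+1}\gtrsim1$, we have $\mathrm{Var}(h^{-2s}Y)\lesssim\epsilon_h^2$.

Sobolev's inequality bounds a supremum over the unit ball by the $L^2$ norms of finitely many derivatives. So for each partial derivative $\partial$,

$$\sup_{|\zeta|\le1}|\partial E\mathcal Q|\lesssim1,\qquad\sup_{|\zeta|\le1}|\partial(\mathcal Q-E\mathcal Q)|=O_p(\epsilon_h).\tag{6.4}$$

Also, $\nabla\mathcal Q(0)=h^{-2s}U+O_p(h)$. By Proposition 3, this equals $h^{-2s}(U-EU)+O_p(h)$.

Up to $O(h)$, the matrix $\nabla^2E\mathcal Q(0)$ equals

$$h^{-2s}\sum_l\iint(w-w^*)^{\otimes2}\big\langle f_{l,w},(K_l'')_h*f_{l,w^*}\big\rangle\,dw\,dw^*,$$

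where $f_{l,w}$ is the profile of $Z_l$. Insert $\bar P$ as in the proof of (6.1), and apply (6.2). The result is $-H+O(h^\delta)$. By (6.4), $\nabla^2\mathcal Q=-H+o_p(1)$ uniformly on $|\zeta|\le2/\log N$.

The region of maximization is a ball of radius $1/\log N$ whose center is $o_p(1/\log N)$. Moreover, $\nabla\mathcal Q(0)=O_p(h+\epsilon_h)=o_p(1/\log N)$. So with probability tending to one, the maximizer is unique and interior. A Taylor expansion of the gradient proves the lemma. □

**PROPOSITION 4 :** If $h/h_N\to1$, then $\Omega^{-1/2}h^{-2s-1/2}(U-EU)\Rightarrow\mathrm{Normal}(0,\mathrm{Id})$, uniformly over the class.

*Proof :* Let $o_i$ be the $i$th observation and let $\psi(o,o^*)$ be the symmetric summand in (2.5). Let $\psi_1$ and $\psi_2$ be its centered Hoeffding components. Up to a constant of order $h^{2s}$,

$$\psi_1(o)=\sum_lZ_l\int(w-w^*)\{(K_l')_h*f_{l,w^*}\}(t)\,dw^*.$$

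Apply (6.2) for fixed values of the $w$ variables, with weights $E(Z_lZ_{l'}\mid t,w)p(t,w)$. This shows that $4h^{-2s}E\psi_1^{\otimes2}$ equals the first term of (2.4), up to $O(h^\delta)$. A change of variables and Plancherel's identity show that $2hE\psi_2^{\otimes2}$ equals the second term, up to $O(h^\delta)$. Since $Nh^{2s+1}\to1$,

$$\mathrm{Var}\,U=h^{4s+1}\{\Omega+o(1)\}.$$

For normality we use the martingale method of Hall (1984). Take any unit linear combination of the coordinates, so that $U$ is scalar with variance $\sigma_N^2\asymp h^{2s}/N\asymp1/(N^2h)$. Then $U-EU=\sum_i\mathcal D_i$, with martingale differences

$$\mathcal D_i=\frac2N\psi_1(o_i)+\frac2{N(N-1)}\sum_{j<i}\psi_2(o_i,o_j).$$

Let $\mathcal W$ be the sum of their conditional variances. By Heyde & Brown (1970), the Kolmogorov distance of $\sigma_N^{-1}\sum\mathcal D_i$ from the standard normal law is at most a universal constant times

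$$\Big[\sigma_N^{-4}\Big\{\sum_iE\mathcal D_i^4+\mathrm{Var}\,\mathcal W\Big\}\Big]^{1/5}.$$

We have $|\psi|\lesssim(1+e^2)(1+e^{*2})\sum_l|(K_l')_h(t-t^*)|$. With (A.2) and (6.1), this gives

$$E\psi_1^4\lesssim h^{2s},\qquad E\psi_2^4\lesssim h^{-3},\qquad E\{E(\psi_2^2\mid o)\}^2\lesssim h^{-2}.$$

By Young's inequality, $\psi$ defines an operator of bounded norm on $L^2$ of the law of one observation. Hence so does $\psi_2$.

Let $\psi_2\psi_1$ and $\psi_2\psi_2$ denote the image of $\psi_1$ under this operator and the kernel of its square. Then

$$E(\psi_2\psi_1)^2\lesssim h^{2s},\qquad E(\psi_2\psi_2)(o,o^*)^2\lesssim h^{-1}.$$

Expanding the fourth powers and the conditional variances now yields

$$\sum_iE\mathcal D_i^4\lesssim\frac{h^{2s}}{N^3}+\frac1{N^6h^3}+\frac1{N^5h^2},\qquad\mathrm{Var}\,\mathcal W\lesssim\frac{h^{2s}}{N^3}+\frac1{N^4h}+\frac1{N^5h^2}.$$

Both are $O(h\sigma_N^4)$. The Cramér–Wold device completes the proof. □

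**Proof of THEOREM 1 :** By (A.1) and (A.2), $\tilde\gamma-\gamma=O_p(N^{-1/2})$ uniformly. Lemma 1 with $h=N^{-1/3}$ gives

$$\tilde\gamma_1-\gamma=O_p\big(N^{-2/3}+N^{-(5-2s)/6}\big).$$

Both exponents exceed $1/(2s+1)$ by a margin that is uniform over the range of $s$ in (A.3). Thus $\tilde\gamma_1-\gamma=o_p(h_N/\log N)$. Apply Lemma 1 again with $h/h_N\to1$. Its remainder $O_p(h)$ is $o_p(h^{1/2})$, and Proposition 4 finishes the proof. □

We turn to the lower bound. Let $W$ be an isonormal Gaussian process on the real Hilbert space of functions with $f(-\xi)=\overline{f(\xi)}$ and inner product $(f,g)=(2\pi)^{-1}\int f\bar g$. Write $S_i=S(e_i)$. The next identity allows part of a score to be exchanged for a quadratic form in the $S_i$.

**PROPOSITION 5 :** Assume (B.1). Let $y_j=\mu_j+\exp(z_j)e_j$ and $z_j=z_j^0+W(\varphi_j)$ for $j\le N$. Here $\mu_j,z_j^0,\varphi_j$ are fixed and the $e_j$ are independent of $W$. If $(\psi,\varphi_i)=0$, then for every bounded function $g$ of $(y_1,\dots,y_N)$,

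$$E\{g\,S_i\,W(\psi)\}=\sum_{j\ne i}(\psi,\varphi_j)\,E(g\,S_iS_j).$$

*Proof :* By (B.1), the density of $y_j$ given $z_j$ is a $C^1$ function of $z_j$ with values in $L^1$. Its derivative is $S_j$ times the density. Hence $E(gS_i\mid z)$ is bounded, and for $j\ne i$ it has the bounded continuous partial derivative $E(gS_iS_j\mid z)$ with respect to $z_j$.

Condition on the part of $W$ orthogonal to $\psi$. This fixes $z_i$, and makes each $z_j$ affine in the normal variable $W(\psi)$ with slope $(\psi,\varphi_j)/(\psi,\psi)$. Integrate by parts in that variable. □

In the next proposition $h=h_N$, the number $\Xi\ge1$ is fixed, and $\lambda_1$ is a fixed $C^1$ function. Put

$$\varphi_t(\xi)=e^{i\xi t}|\xi|^{-s-1/2}\,1(\Xi<|\xi|<N^5),\qquad X_N(t)=W(\varphi_t),\qquad\lambda=\lambda_1+\alpha X_N.$$

This $\lambda$ is $C^1$. Let $\dot\ell$ be the score of the sample for $\gamma$ in a direction $\eta$, computed given the design and $W$.

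**PROPOSITION 6 :** Under the conditions of Theorem 2, for every $\epsilon>0$ there is a random variable $T$ with the following properties. It has mean zero, and $E(g\dot\ell)=E(gT)$ for every bounded function $g$ of the data. Uniformly for $\gamma$ near $\gamma_0$,

$$h^3ET^2\le\eta^TJ(\gamma)\eta+O(\epsilon^{1-s})+o(1).$$

*Proof :* We have

$$\dot\ell=T_0+\sum_iS_i\,(\eta^Tw_i)\,\alpha(t_i)\,W(i\xi\varphi_{t_i}).$$

The term $T_0$ collects the contributions of the mean, of $\lambda_1'$ and of $\alpha'X_N$. Its summands are conditionally independent and centered, with bounded second moments by (B.1). So $ET_0^2=O(N)=o(h^{-3})$.

Put $m(t)=E(\eta^Tw\mid t)$, $\tilde w_i=\eta^Tw_i-m(t_i)$ and $\Sigma_\eta=\eta^T\Sigma\eta$. Define the real even function

$$\Pi_i(\xi)=1(h|\xi|>\epsilon)\Big\{m(t_i)+\frac{\tilde w_i}{1+R(t_i,h\xi)}\Big\}.$$

Let $\psi_i=\alpha(t_i)\Pi_i\,i\xi\varphi_{t_i}$. Then $(\psi_i,\varphi_{t_i})=0$, because the integrand is odd. Apply Proposition 5 to each $\psi_i$, conditionally on the design. It shows that $T=T_0+T_1+T_2$ has the required expectations, where

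$$T_1=\sum_iS_i\,\alpha(t_i)\,W\{(\eta^Tw_i-\Pi_i)\,i\xi\varphi_{t_i}\},\qquad T_2=\sum_{i\ne j}S_iS_j\,\alpha(t_j)\,(\psi_i,\varphi_{t_j}).$$

Given the design and $W$, the $S_i$ are independent with mean zero and variance $I$. So $T_1$ and $T_2$ are centered and orthogonal.

The multiplier $\eta^Tw_i-\Pi_i$ equals $\eta^Tw_i$ for $h|\xi|\le\epsilon$, and equals $\tilde w_iR/(1+R)$ otherwise. Rescale $\xi$ by $h$ and use $Nh^{2s-2}=h^{-3}$. This gives

$$h^3ET_1^2\le O(\epsilon^{2-2s})+\mathcal J\Big[\Sigma_\eta\frac{R^3}{(1+R)^2}\Big].\tag{6.5}$$

For $T_2$, let $G$ be the real odd function with

$$\hat G(\xi)=i\xi|\xi|^{-2s-1}\,1(\epsilon<|\xi|<hN^5),$$

and let $G_t$ have transform $\hat G/\{1+R(t,\cdot)\}$. Because $s>1/4$, these functions form a relatively compact subset of $L^2$ as $t$, $\gamma$ and $N$ vary. For large $N$, with $v=(t_i-t_j)/h$,

$$(\psi_i,\varphi_{t_j})=\alpha(t_i)\,h^{2s-1}\{m(t_i)G(v)+\tilde w_iG_{t_i}(v)\}.$$

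Combine the terms $(i,j)$ and $(j,i)$ of $T_2$. Given the $t_i$, the $\tilde w_i$ are independent and centered. Since $N^2h^{4s-1}=h^{-3}$, we obtain

$$h^3ET_2^2\le I^2\iint(p\alpha^2)(t)\,(p\alpha^2)(t-hv)\Big[\tfrac12\{m(t)-m(t-hv)\}^2G(v)^2+\Sigma_\eta(t)G_t(v)^2\Big]dv\,dt.$$

The functions $p$, $pm$ and $p\alpha^2$ are Lipschitz, and $m$ is bounded. Therefore

$$p(t)p(t')\{m(t)-m(t')\}^2\lesssim\min(1,|t-t'|).$$

By relative compactness, $\int\min(1,h|v|)\,G_t(v)^2dv\to0$ uniformly, and likewise for $G$. So the first term in brackets contributes $o(1)$. In the second, we may replace $(p\alpha^2)(t-hv)$ by $(p\alpha^2)(t)$ at a cost $o(1)$. Plancherel's identity then gives

$$h^3ET_2^2\le\mathcal J\Big[\Sigma_\eta\frac{R^2}{(1+R)^2}\Big]+o(1).\tag{6.6}$$

By (3.1), the main terms of (6.5) and (6.6) add up to $\eta^TJ\eta$. Since $T_0$ is negligible, the proposition follows. □

**Proof of THEOREM 2 :** We adapt the van Trees argument (Gill & Levit, 1995). Assume $\nu\ne0$, and put $\eta=J^{-1}\nu/(\nu^TJ^{-1}\nu)$. Then $\nu^T\eta=1$ and $\eta^TJ\eta=1/(\nu^TJ^{-1}\nu)$.

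Let $\gamma=\gamma_0+r_N\theta\eta$. Give $\theta$ the density $\varpi(\theta)=M_1^{-1}\cos^2\{\pi\theta/(2M_1)\}$ on $[-M_1,M_1]$, where $M_1=M/\max(2,|\eta|)$. Its Fisher information is $\pi^2/M_1^2$. Let $\hat\theta$ be $\nu^T(T_N-\gamma_0)/r_N$, truncated to $[-M_1,M_1]$. Then $(\hat\theta-\theta)^2$ is at most the loss in (3.2), and in particular at most $M^2$.

First let $\lambda$ be as in Proposition 6. Integration by parts in $\theta$, followed by that proposition, gives

$$1=E\{(\hat\theta-\theta)(r_N\dot\ell+\varpi'/\varpi)\}=E\{(\hat\theta-\theta)(r_NT+\varpi'/\varpi)\}.$$

Now $E(T\mid\theta)=0$ and $r_N^2=h_N^3$. Also, $J$ is continuous in $\gamma$ by dominated convergence. Apply Cauchy–Schwarz, let $N\to\infty$, and then let $\epsilon\to0$. We get

$$\liminf_NE(\hat\theta-\theta)^2\ge(\eta^TJ\eta+\pi^2/M_1^2)^{-1}.\tag{6.7}$$

Restoring the frequencies above $N^5$ changes each log scale by $O(N^{-5s})$ in mean. It therefore changes the joint law of $\theta$ and the data by $O(N^{1-5s})=o(1)$ in total variation. So (6.7) still holds.

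Now take $\lambda=\lambda_0+\alpha X$, with $X$ represented through $W$. Let $\mathcal F_\Xi$ be generated by the restriction of $W$ to frequencies $|\xi|\le\Xi$. This part of $X$ has smooth paths and can be absorbed into $\lambda_1$. Hence (6.7) holds conditionally on $\mathcal F_\Xi$, almost surely.

Put $F=1(\lambda\in\mathcal V)/\Pr(\lambda\in\mathcal V)$ and $F_\Xi=E(F\mid\mathcal F_\Xi)$. The maximal risk in (3.2) is at least

$$E\{F(\hat\theta-\theta)^2\}\ \ge\ E\{F_\Xi(\hat\theta-\theta)^2\}-M^2E|F-F_\Xi|.$$

By Fatou's lemma, the lower limit of the first term on the right is at least the right side of (6.7). The second term tends to zero as $\Xi\to\infty$, by martingale convergence. Finally let $M\to\infty$. □

**PROPOSITION 7 :** For a model in $\mathcal C_B$ satisfying (B.1), we have $V(D)\ge J^{-1}$ for every criterion, and $\inf_k\mathrm{tr}\,V(D_k)=\mathrm{tr}\,J^{-1}$. For normal errors, the same holds for a dense sequence of quadratic criteria.

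*Proof :* Here $w$ and $y$ are independent given $t$, and $d_l=E_t(Z_lS)$. Put $g(t,\xi)=(p/I)\sum_l\hat K_ld_l^2$. Then (2.3) and (2.4) become

$$H=2\mathcal J[\Sigma Rg],\qquad\Omega=4\mathcal J\Big[\Sigma\Big\{ap^3E_t\Big(\sum_l\hat K_ld_lZ_l\Big)^2+p^2E_t\Big(\sum_l\hat K_lZ_lZ_l^*\Big)^2\Big\}\Big].$$

Apply Cauchy–Schwarz to the first expectation against $S$, and to the second against $SS^*$. This gives

$$\Omega\ge4\mathcal J[\Sigma(1+R)g^2].\tag{6.8}$$

Equality holds if each $Z_l$ is a function of $t$ times $S$. By Cauchy–Schwarz again and (3.1),

$$(u^THv)^2\le(u^T\Omega u)(v^TJv)\qquad\text{for all }u,v.$$

Taking $u=H^{-1}\nu$ and $v=J^{-1}\nu$ proves $V(D)\ge J^{-1}$.

If equality holds in (6.8) and $g=R/(1+R)$, then $H=2J$, $\Omega=4J$ and $V=J^{-1}$. We approximate this choice in three stages.

First, let $\vartheta\in C_c^\infty(\mathbb R\setminus\{0\})$ be even, with $0\le\vartheta\le1$. Let $\{\phi_l^2\}$ be a partition of unity on $[-t_*,t_*]$, with $\phi_l\in C_c^\infty$ supported near a point $\tau_l$. Use the ideal transformations and kernels

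$$Z_l=\phi_l(t)S(e),\qquad\hat K_l(\xi)=\frac{\vartheta(\xi)\,a(\tau_l,\xi)}{1+R(\tau_l,\xi)}.$$

As the mesh tends to zero, $g\to\vartheta R/(1+R)$ uniformly. Letting $\vartheta\uparrow1$ then gives $(H,\Omega)\to(2J,4J)$ by dominated convergence.

Second, fix the $\phi_l$ and $K_l$. The matrices $H$ and $\Omega$ are continuous in the $Z_l$ for the norm $\sup_t(E_tZ_l^2)^{1/2}$. In that norm, $S(e)$ is approximated by

$$S_0\big[(y-b_0-bt)\exp\{-\bar\lambda(t)\}\big].$$

To see this, choose $S_0\in C_c^\infty$ close to $S$ in $L^2(\omega)$, and then a smooth $\bar\lambda$ uniformly close to $\lambda$. For normal errors take $S_0(e)=S(e)=e^2-1$ instead, which gives quadratic transformations.

Third, adjoin the pair $(y^2,\epsilon K_\circ)$ with $\epsilon$ small, and approximate the resulting criterion by a member of the dense sequence. □

**Proof of THEOREMS 3 and 4 :** We argue over $\mathcal C_B$ for Theorem 3 and over $\mathcal C_B^+$ for Theorem 4.

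*Estimation of $s$.* On the first block, let $h$ be $n^{-1/3}$ or $2n^{-1/3}$. We have $(\tilde\gamma-\gamma)/h=O_p(n^{-1/6})$. By (6.4) and (6.2),

$$h^{-2s}Q(\tilde\gamma,h)=\frac1{2\pi}\iint\hat K_\circ\,a\,p^2(E_td_0)^2\,d\xi\,dt+O_p(n^{-\delta}).$$

The integral is bounded away from zero and does not depend on $h$. Hence $\hat s-s=O_p(n^{-\delta})$. It follows that $\hat r_N/r_N\to1$. It also follows that the ratio of each estimated bandwidth or normalizing factor to its ideal value tends to one.

*Fixed $L$.* Write $V_k=V(D_k)$. Given $\hat s$, the other blocks are independent and Theorem 1 applies to each of them. Thus $V_k^{-1/2}\hat V_kV_k^{-1/2}$ converges in law to the sample covariance matrix of $L^2$ standard normal vectors. Let $\mathcal E$ be the event that

$$\big\|V_k^{-1/2}\hat V_kV_k^{-1/2}-\mathrm{Id}\big\|<L^{-1/4}\quad\text{for all }k\le L.$$

By Chebyshev's inequality and a union bound, $\limsup_N\sup\Pr(\mathcal E^c)\le2q(q+1)L^{-1/2}$.

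The final sample is independent of the blocks and has size $N\{1-o(1)\}$. Consider the conditional law of $V_{\hat k}^{-1/2}r_N^{-1}(\hat\gamma-\gamma)$ given the blocks. Let $\beta_{N,L}$ be its expected bounded-Lipschitz distance from $\mathrm{Normal}(0,\mathrm{Id})$. Theorem 1, applied to the finitely many criteria, shows that $\beta_{N,L}\to0$ uniformly.

*Choice of $L_N$.* Choose increasing integers $N_L$ such that, for $N\ge N_L$,

$$\Pr(\mathcal E^c)+\beta_{N,L}\le3q(q+1)L^{-1/2}$$

throughout all classes with $B\le L$. Let $L_N\to\infty$ be any sequence with $N\ge N_{L_N}$ for all large $N$.

On $\mathcal E$, the matrix $\hat V^{-1/2}V_{\hat k}^{1/2}$ is within $o(1)$ of an orthogonal matrix, and it depends only on the blocks. This proves (4.1). Also, $\mathrm{tr}\,\hat V\le\mathrm{tr}\,\hat V_1=O_p(1)$. This proves (i).

*Efficiency.* For (ii), pass to a subsequence along which the scale functions converge uniformly. This is possible by the Hölder bound in (A.3), and the limit again satisfies (A.3).

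Given $\epsilon>0$, Proposition 7 supplies a $k$ with $\mathrm{tr}\,V_k<\mathrm{tr}\,J^{-1}+\epsilon$ at the limit model. For fixed $k$, the matrix $V_k$ is continuous in $(\gamma,\lambda)$ by dominated convergence. So on $\mathcal E$, for large $N$,

$$\mathrm{tr}\,V_{\hat k}\le\{1+o(1)\}\,\mathrm{tr}\,V_k\le\mathrm{tr}\,J^{-1}+2\epsilon.$$

On the other hand, $V_{\hat k}\ge J(\gamma_N)^{-1}$, and $J(\gamma_N)\to J$. Therefore $V_{\hat k}$ and $\hat V$ converge to $J^{-1}$ in probability. The limit does not depend on the subsequence. Together with (4.1), this proves (ii). □

**PROPOSITION 8 :** Let $1/4<s<1$, and let $A>0$ and $\lambda_0$ be $C^1$ on $\mathcal T$. Then almost surely $\lambda=\lambda_0+\alpha X$ satisfies (A.3) for all large $B$.

*Proof :* The paths of $X$ are almost surely Hölder of exponent $1/4$ on $\mathcal T$. Put

$$Y=u^{-2s}\int_{t_1}^{t_2}\alpha^2(\Delta_uX)^2\,dt.$$

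By (6.3), $EY=\int_{t_1}^{t_2}A\,dt+O(u^{2-2s})$. By the Gaussian fourth moment formula and Plancherel's identity,

$$\mathrm{Var}\,Y\lesssim u^{-4s}\int_{|\xi|\ge1}\min(1,u^4\xi^4)\,|\xi|^{-4s-2}d\xi\lesssim u^{1-s}.$$

The last step uses $\min(1,z^4)\le z^{3s+1}$ for $z\ge0$.

Since $Y-EY$ is a centered Gaussian quadratic form, each of its $L^k$ norms is at most a constant times its $L^2$ norm. Therefore

$$\Pr\{|Y-EY|>u^{(1-s)/4}\}=O(u^k)\qquad\text{for every }k.$$

For $2^{-j-1}\le u\le2^{-j}$, place $(u,t_1,t_2)$ on a grid of mesh $2^{-jk_0}$. If $k_0$ is large, Hölder continuity makes the interpolation error $O(2^{-j})$. A union bound and the Borel–Cantelli lemma then show that, almost surely,

$$Y-\int_{t_1}^{t_2}A\,dt=O\big(u^{(1-s)/4}\big)$$

uniformly in $t_1$ and $t_2$. Finally, $\Delta_u\lambda=\alpha\Delta_uX+O(u)$. So replacing $\alpha\Delta_uX$ by $\Delta_u\lambda$ changes $Y$ by $O(u^{1-s})$. □

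**Proof of COROLLARY 1 :** The sets $\mathcal V$ are closed and increase with $B$. By Proposition 8, $\Pr(\lambda_0+\alpha X\in\mathcal V)>0$ for large $B$, so Theorem 2 applies.

By Theorem 3(ii), for each $M$ the maximal risk of $\hat\gamma$ in (3.2) converges to $E\min(M^2,\mathcal N^2)$, where $\mathcal N$ is $\mathrm{Normal}(0,\nu^TJ^{-1}\nu)$. Let $M\to\infty$. □
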